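\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\ii}{\mathrm{i}}

\title{An Elementary Proof of Eigenvalue Decay for the\\ Neural Tangent Kernel of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Very wide residual networks with ReLU activation are described by their neural tangent kernel (ResNTK). Belfer, Geifman, Galun and Basri showed that on the hypersphere $\Sp$ the eigenvalues of this kernel decay with frequency $k$ as $k^{-d}$. Their proof expands the kernel at $1$ and at $-1$ and then invokes a general theorem of Bietti and Bach. We give a short proof that needs neither the expansions nor that theorem. Because ResNTK has nonnegative Taylor coefficients, its $k$th eigenvalue is bounded from above by a single increment of the kernel, and from below by the contribution of the first residual block. The argument covers every depth, residual weight and bias. A supplementary argument gives the leading constants for the even and odd frequencies in closed form.
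\end{abstract}

\section{Introduction}

Skip connections \citep{he2016} make it practical to train very deep networks, and it is natural to ask how they change the functions that a network learns. In the limit of infinite width this becomes a question about the neural tangent kernel (NTK) of \citet{jacot2018}. For fully connected residual networks the kernel, called ResNTK, was computed by \citet{huang2020} and \citet{tirer2020}.

The main theorem of \citet[Theorem~4.3]{belfer2021} states that the eigenvalues of ResNTK on $\Sp$ decay as $k^{-d}$ in the frequency $k$. This rate determines the functions in the reproducing kernel Hilbert space (RKHS), and it is used in generalization bounds for wide residual networks \citep{lai2023}.

In this paper we give an elementary proof of that theorem. Its main step is the inequality
\begin{equation}\label{eq:key}
  \lambda_k[f]\le C_d\,k^{1-d}\bigl(f(1)-f(e^{-1/k^2})\bigr),\qquad k\ge1,
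\end{equation}
which holds for the eigenvalues of every kernel $f(\x^T\z)$ with nonnegative Taylor coefficients. For ResNTK the increment on the right is $O(1/k)$, because a residual block never increases the angle between two inputs. For the lower bound we discard all terms of the kernel but one. The only outside facts we use are the Funk--Hecke formula, two Beta integrals, Stirling's formula and the Taylor series of $\arcsin$. The whole proof is in Section~\ref{sec:decay} and Appendix~\ref{app:decay}.

The method has two further consequences, neither of which is needed for the main theorem.
\begin{enumerate}
\item It gives the limits of $k^d\lambda_k$ along the even and the odd frequencies, with or without bias (Theorem~\ref{thm:const}). So the asymptotic equivalence that the original proof provides is retained.
\item It applies to the NTK of fully connected networks (FC-NTK) and to the Laplace kernel, and so reproves that the three RKHSs contain the same functions (Corollary~\ref{cor:rkhs}).
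\end{enumerate}

\section{Previous work}

Earlier proofs of the exact decay rate for deep kernels follow two routes. The first uses expansions at the endpoints. \citet{bietti2021} read off the eigenvalue asymptotics from the expansions of a kernel at $\pm1$, using integration by parts and hypergeometric evaluations for model kernels. In its corrected form their theorem also assumes that the expansions can be differentiated. \citet{belfer2021} apply it to ResNTK after carrying both expansions through the layers in a series of lemmas. (Our comparisons and numbering refer to the April 2021 version of their paper.) \citet{holzmuller2025} develop this route for fully connected networks with general activations.

The second route uses the asymptotics of individual Taylor coefficients. \citet{chen2021} obtain these for FC-NTK by analytic continuation and singularity analysis, and compare kernels coefficient by coefficient. \citet{azevedo2014} express the eigenvalues as series in the Taylor coefficients. \citet{scetbon2021}, \citet{geifman2022} and \citet{murray2023} pass from power laws for the coefficients to bounds on the eigenvalues, and \citet{barzilai2023} treat convolutional residual kernels. The hard step on this route is to bound each coefficient of a deep composition from above. Inequality~\eqref{eq:key} removes that step.

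Several of our ingredients are known. Formula~\eqref{eq:w} below, which we rederive, is equivalent to that of \citet{azevedo2014}. The positivity of the Taylor coefficients of compositional kernels is used by \citet{daniely2016}. Our lower bound combines the comparison of a deep kernel with a shallow one, as in \citet{geifman2020}, with a summation of the kind found in \citet{murray2023}. It is classical that H\"older continuity of a positive definite kernel bounds its sorted eigenvalues \citep[see, e.g.,][]{cobos1990}, and \eqref{eq:key} is an elementary form of this principle for a single frequency. For the leading constants we use the approximation argument of \citet{karamata1930}; related Tauberian theorems on spheres are given by \citet{malyarenko2004}. Our contribution is to show that positivity and \eqref{eq:key} suffice for the deep kernel. We are not aware of an earlier proof along these lines.

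\section{Preliminaries}

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$ and on the kernel, but not on $n$, $k$ or $u$. We identify a kernel $f(\x^T\z)$ on $\Sp$ with the function $f(u)$ on $[-1,1]$.

Let $\PP$ be the set of functions $f(u)=\sum_{n\ge0}b_nu^n$ on $[-1,1]$ with $b_n\ge0$ and $\sum_n b_n<\infty$. It is closed under sums and products, and it contains $f\circ g$ whenever $f,g\in\PP$ and $g(1)\le1$. We write $f\succeq g$ if $f-g\in\PP$. Such inequalities between members of $\PP$ can be added and multiplied.

\subsection{NTK for FC networks}

ReLU networks give rise to the arc-cosine kernels \citep{cho2009}
\begin{align}
 \kappa_0(u)&=1-\frac{\arccos u}{\pi}
   =\frac12+\frac1\pi\sum_{j\ge0}\binom{2j}{j}\frac{u^{2j+1}}{4^j(2j+1)},\label{eq:k0}\\
 \kappa_1(u)&=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}=\frac1\pi+\int_0^u\kappa_0(s)\,ds.\label{eq:k1}
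\end{align}
Both belong to $\PP$ and equal $1$ at $u=1$. By Stirling's formula, the coefficient of $u^n$ in $\kappa_0$ is at least $cn^{-3/2}$ for odd $n$. Up to normalization, FC-NTK with $L$ hidden layers is the function $\kk^{(L)}$ defined by
\[
 \kk^{(0)}=\Sigma^{(0)}=u,\qquad \Sigma^{(\ell+1)}=\kappa_1(\Sigma^{(\ell)}),\qquad
 \kk^{(\ell+1)}=\kk^{(\ell)}\kappa_0(\Sigma^{(\ell)})+\Sigma^{(\ell+1)}.
\]

\subsection{NTK for residual networks}

We use the model of \citet[Section~3.2]{belfer2021}, with $L$ blocks, residual weight $\alpha>0$ and bias scale $\tau\ge0$. For nonzero $\x,\z\in\Rd$ let $K_0=\x^T\z$ and
\[
 v_\ell=\sqrt{K_\ell(\x,\x)K_\ell(\z,\z)},\qquad u_\ell=K_\ell/v_\ell,\qquad
 K_{\ell+1}=K_\ell+\alpha^2v_\ell\,\kappa_1(u_\ell),
\]
where omitted arguments are $(\x,\z)$. ResNTK is
\[
 \rr(\x,\z)=\frac{1}{2L(1+\alpha^2)^{L-1}}\sum_{\ell=0}^{L-1}
 \bigl[v_\ell\kappa_1(u_\ell)+(K_\ell+\tau^2)\kappa_0(u_\ell)\bigr]
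 \prod_{m=\ell+1}^{L-1}\bigl(1+\alpha^2\kappa_0(u_m)\bigr).
\]
On $\Sp$ we have $v_\ell=(1+\alpha^2)^\ell$, since $\kappa_1(1)=1$. Put $\beta=\alpha^2/(1+\alpha^2)\in(0,1)$ and $\tau_\ell=\tau^2/(1+\alpha^2)^\ell$. With $u=\x^T\z$ the definition becomes
\begin{gather}
 u_0=u,\qquad u_{\ell+1}=(1-\beta)u_\ell+\beta\kappa_1(u_\ell),\label{eq:u}\\
 \rr(u)=\frac1{2L}\sum_{\ell=0}^{L-1}\bigl[\kappa_1(u_\ell)+(u_\ell+\tau_\ell)\kappa_0(u_\ell)\bigr]
 \prod_{m=\ell+1}^{L-1}\bigl(1-\beta+\beta\kappa_0(u_m)\bigr).\label{eq:r}
\end{gather}

\section{Spectral Analysis of ResNTK}

\subsection{Eigenfunctions of ResNTK}

Let $\z$ be uniform on $\Sp$ and let $f$ be continuous on $[-1,1]$. The Funk--Hecke formula \citep[see][Chapter~2]{atkinson2012} says that there are numbers $\lambda_k[f]$ with
$\E[f(\x^T\z)Y(\z)]=\lambda_k[f]\,Y(\x)$
for every spherical harmonic $Y$ of frequency $k$ and every $\x\in\Sp$. Thus the spherical harmonics are the eigenfunctions of ResNTK, and its eigenvalues are $\lambda_k=\lambda_k[\rr]$.

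Any one harmonic suffices to compute an eigenvalue. We take $Y(\z)=(z_1+\ii z_2)^k$ and $\x=(1,0,\dots,0)$. The series of $f=\sum_n b_nu^n\in\PP$ converges uniformly, so
\begin{equation}\label{eq:sum}
 \lambda_k[f]=\sum_{n\ge0}b_nw_{n,k},\qquad\text{where}\quad w_{n,k}=\E\bigl[z_1^n(z_1+\ii z_2)^k\bigr].
\end{equation}

\subsection{Eigenvalue decay for ResNTK}\label{sec:decay}

The following is the main theorem of \citet{belfer2021}, stated for an arbitrary bias.

\begin{theorem}\label{thm:main}
Let $L\ge2$, $\alpha>0$ and $\tau\ge0$. The eigenvalues of ResNTK on $\Sp$ satisfy $\lambda_0>0$ and
\[
 c\,k^{-d}\le\lambda_k\le C\,k^{-d}\qquad\text{for all }k\ge1.
\]
\end{theorem}

We use two lemmas, both proved in Appendix~\ref{app:decay}. The first concerns only the sphere and the second only the network.

\begin{lemma}\label{lem:w}
The numbers $w_{n,k}$ are nonnegative, and they vanish unless $n-k\in\{0,2,4,\dots\}$. With $p=(d-1)/2$, for all $n,k\ge1$,
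\begin{enumerate}
\item[(a)] $w_{n,k}\le Cn^{-p}e^{-k^2/(2dn)}$;
\item[(b)] $w_{n,k}\ge cn^{-p}$ if $n\ge dk^2$ and $n-k$ is even.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:r}
For $L\ge2$, ResNTK belongs to $\PP$. Writing $\rr(u)=\sum_n b_nu^n$, we have
\begin{enumerate}
\item[(a)] $\rr(1)-\rr(u)\le C\sqrt{1-u}$ for $0\le u\le1$;
\item[(b)] $b_n\ge cn^{-3/2}$ for $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n,k\ge1$ and $x=n/k^2$. Lemma~\ref{lem:w}(a) can be written as
\begin{equation}\label{eq:H}
 w_{n,k}\le Ck^{1-d}(1-e^{-x})H(x),\qquad\text{where}\quad H(x)=\frac{x^{-p}e^{-1/(2dx)}}{1-e^{-x}}.
\end{equation}
The function $H$ is continuous on $(0,\infty)$ and tends to $0$ at both ends, so it is bounded. Since $w_{0,k}=0$, equation \eqref{eq:sum} gives, for every $f=\sum_nb_nu^n\in\PP$,
\[
 \lambda_k[f]\le Ck^{1-d}\sum_nb_n(1-e^{-n/k^2})=Ck^{1-d}\bigl(f(1)-f(e^{-1/k^2})\bigr).
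\]
This is \eqref{eq:key}. For $f=\rr$ the increment is at most $C/k$ by Lemma~\ref{lem:r}(a), so $\lambda_k\le Ck^{-d}$.

For the lower bound, keep only the terms of \eqref{eq:sum} with $dk^2\le n<(d+2)k^2$ and $n-k$ even. There are $k^2$ of them. By part (b) of the two lemmas, each is at least $c\,(k^2)^{-3/2-p}=c\,k^{-d-2}$. Hence $\lambda_k\ge ck^{-d}$. Finally, $\lambda_0\ge b_2\,\E z_1^2>0$.
\end{proof}

\paragraph{One block.}
For $L=1$ we have $2\rr=\kappa_1+(u+\tau^2)\kappa_0$, and the upper bound is proved in the same way. By \eqref{eq:k0}, the bound $b_n\ge cn^{-3/2}$ holds for all $n\ge1$ if $\tau>0$, and for even $n\ge2$ if $\tau=0$. The lower bound follows for the corresponding $k$. If $\tau=0$, the odd part of $\rr$ is $u/2$, so $\lambda_k=0$ for odd $k\ge3$. This is the known exception for two-layer networks \citep{basri2019}.

\paragraph{Inputs in $\Rd$.}
Multiplying $\x$ or $\z$ by $s>0$ multiplies $K_\ell$ and $v_\ell$ by $s$ and leaves $u_\ell$ unchanged. So the bias-free kernel is homogeneous of degree $1$ in each argument. Under a rotation invariant distribution with $0<\E\|\z\|^2<\infty$, the functions $\|\x\|Y(\x/\|\x\|)$ are therefore eigenfunctions with eigenvalues $\lambda_k\E\|\z\|^2$, and the rate is the same.

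\subsection{Even and odd frequencies}

The limit of $k^d\lambda_k$ depends on the parity of $k$. In Appendix~\ref{app:const} we compute it from the same sum \eqref{eq:sum}.

\begin{theorem}\label{thm:const}
Let $L\ge1$, $\alpha>0$ and $\tau\ge0$. As $k\to\infty$,
\[
 k^d\lambda_k=\frac{2^{d-3}\,\Gamma(d/2)^2}{\pi^2L}\Bigl(M+(-1)^k(1-\tau^2)Q\Bigr)+o(1),
\]
where
\[
 M=\sum_{\ell=0}^{L-1}\bigl[1+\tau_\ell+\beta(2+\tau_\ell)(L-1-\ell)\bigr],\qquad
 Q=\prod_{m=1}^{L-1}\bigl(1-\beta+\beta\kappa_0(u_m(-1))\bigr).
\]
\end{theorem}

Since $M\ge L+\tau^2$ and $0<Q\le1$, both limits are positive unless $L=1$ and $\tau=0$. They coincide exactly when $\tau=1$. Without bias, $M/L=(1+\alpha^2L)/(1+\alpha^2)$, which is the factor that appears in Lemma~4.5 of \citet{belfer2021}.

\section{Comparison with FC-NTK and the Laplace Kernel}

The proof of Theorem~\ref{thm:main} applies to any kernel with the properties in Lemma~\ref{lem:r}. We verify them for two more kernels in Appendix~\ref{app:rkhs}. This recovers the following result, due to \citet{geifman2020}, \citet{chen2021} and \citet{bietti2021} for FC-NTK and the Laplace kernel, and to \citet{belfer2021} for ResNTK.

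\begin{corollary}\label{cor:rkhs}
Let $L\ge2$ and $\sigma>0$. On $\Sp$, the RKHSs of ResNTK, FC-NTK and the Laplace kernel $e^{-\sigma\|\x-\z\|}$ contain the same functions and have equivalent norms. In an orthonormal basis $Y_{kj}$ of spherical harmonics, these are the functions $\sum a_{kj}Y_{kj}$ with $\sum(1+k)^da_{kj}^2<\infty$.
\end{corollary}

\section{Conclusion}

The rate $k^{-d}$ for ResNTK follows from three facts. The kernel has nonnegative Taylor coefficients, its blocks do not increase angles, and its first block already contributes coefficients of order $n^{-3/2}$. The precise behavior at $\pm1$ is needed only for the leading constants, and even there no expansion has to be differentiated.

\section*{Appendix}
\appendix

\section{Decay rate of ResNTK}\label{app:decay}

\subsection{Eigenvalues of the monomials}

For $\z$ uniform on $\Sp$, the Beta integral gives the standard moments
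\begin{equation}\label{eq:mom}
 \E z_1^{2j}=\frac{\Gamma(d/2)\,\Gamma(j+1/2)}{\sqrt\pi\,\Gamma(j+d/2)},\qquad
 \E(z_1^2+z_2^2)^j=\frac{\Gamma(d/2)\,j!}{\Gamma(j+d/2)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Write $z_1+\ii z_2=\rho e^{\ii\theta}$. The angle $\theta$ is uniform and independent of $\rho$, so $w_{n,k}=\E[\rho^{n+k}]\,\E[e^{\ii k\theta}\cos^n\theta]$. By the binomial theorem the second factor vanishes unless $n-k\in\{0,2,4,\dots\}$, and then it equals $2^{-n}\binom{n}{(n+k)/2}$. In that case \eqref{eq:mom} gives
\begin{equation}\label{eq:w}
 w_{n,k}=\frac{\Gamma(d/2)\,n!}{2^n\,\bigl(\frac{n-k}2\bigr)!\;\Gamma\bigl(\frac{n+k+d}2\bigr)},
 \qquad\text{and hence}\qquad w_{n,k+2}=\frac{n-k}{n+k+d}\,w_{n,k}.
\end{equation}
For even $n$ this recursion starts from $w_{n,0}=\E z_1^n$, and for odd $n$ from $w_{n,1}=\E z_1^{n+1}$. Call the starting value $\mu_n$. It is positive, and by \eqref{eq:mom} and Stirling's formula
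\begin{equation}\label{eq:mu}
 \mu_n\sim An^{-p},\qquad A=2^p\,\Gamma(d/2)/\sqrt\pi.
\end{equation}
For $1\le k\le n$ with $n-k$ even, we obtain
\begin{equation}\label{eq:prod}
 w_{n,k}=\mu_n\prod_j(1-\epsilon_j),\qquad \epsilon_j=\frac{2j+d}{n+j+d}\in(0,1),
\end{equation}
where $j$ runs over the nonnegative integers among $k-2,k-4,\dots$. The denominators lie between $n$ and $2n+d-2\le dn$. The numerators add up to $k(k+d-2)/2$ for even $k$, and to $(k-1)(k+d-1)/2$ for odd $k$. Therefore
\[
 \frac{k^2-1}{2dn}\le\sum_j\epsilon_j\le\frac{dk^2}{2n}.
\]
Part (a) now follows from \eqref{eq:mu} and $\prod_j(1-\epsilon_j)\le\exp(-\sum_j\epsilon_j)$. Part (b) follows from \eqref{eq:mu} and $\prod_j(1-\epsilon_j)\ge1-\sum_j\epsilon_j$, since the right side is at least $1/2$ when $n\ge dk^2$.
\end{proof}

\subsection{Two bounds on ResNTK}

\begin{proof}[Proof of Lemma~\ref{lem:r}]
By \eqref{eq:u} and induction, $u_\ell\in\PP$ and $u_\ell(1)=1$. So every bracket and every factor in \eqref{eq:r} belongs to $\PP$, and so does $\rr$.

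(a) Since $\kappa_1(1)=1$ and $\kappa_1'=\kappa_0$ takes values in $[0,1]$, we have $s\le\kappa_1(s)\le1$ on $[-1,1]$. By \eqref{eq:u} and the monotonicity of $\kappa_0$,
\[
 u\le u_\ell\le\kappa_1(u_\ell)\le1,\qquad \kappa_0(u)\le\kappa_0(u_\ell)\le1.
\]
With $\theta=\arccos u$ we also have $1-\kappa_0(u)=\theta/\pi\le\sin(\theta/2)\le\sqrt{1-u}$. Thus, for $0\le u\le1$, each of the $3L$ numbers $u_\ell,\kappa_0(u_\ell),\kappa_1(u_\ell)$ is within $\sqrt{1-u}$ of its value at $u=1$. By \eqref{eq:r}, $\rr(u)$ is a fixed polynomial in these numbers, and a polynomial is Lipschitz on $[0,1]^{3L}$.

(b) Keep only the term $\ell=0$ of \eqref{eq:r}. Its bracket is $\succeq u\kappa_0(u)$, and each factor with $m\ge2$ is $\succeq1-\beta$. The factor with $m=1$ is present because $L\ge2$. It is $\succeq c(1+u)$, since $\kappa_0(u_1)\succeq u_1/\pi\succeq(1-\beta)u/\pi$. Hence
\begin{equation}\label{eq:lower}
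 \rr\succeq c\,(u+u^2)\,\kappa_0(u).
\end{equation}
In particular $b_1>0$. For $n\ge2$, one of $n-1$ and $n-2$ is a positive odd number, and the corresponding coefficient of $\kappa_0$ is at least $cn^{-3/2}$.
\end{proof}

\section{Leading constants}\label{app:const}

This appendix is used only for Theorem~\ref{thm:const}. We begin with an asymptotic form of \eqref{eq:key}.

\begin{lemma}\label{lem:taub}
Let $f=\sum_nb_nu^n\in\PP$, and suppose that $f(\pm1)-f(\pm e^{-t})=a_\pm\sqrt t+o(\sqrt t)$ as $t\downarrow0$. Then
\[
 k^d\lambda_k[f]=\frac{2^{d-5/2}\,\Gamma(d/2)^2}{\pi}\bigl(a_++(-1)^ka_-\bigr)+o(1).
\]
\end{lemma}

\begin{proof}
Let $k\to\infty$ through one parity, and let $n$ range over the positive integers of that parity. Put $a=(a_++(-1)^ka_-)/2$. Taking the even or odd part of $f$ gives $\sum_nb_n(1-e^{-nt})=a\sqrt t+o(\sqrt t)$. For $\varphi$ continuous on the compact interval $[0,\infty]$, define
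\[
 I_k(\varphi)=k\sum_nb_n(1-e^{-n/k^2})\,\varphi(n/k^2),\qquad
 I(\varphi)=\frac{a}{2\sqrt\pi}\int_0^\infty(1-e^{-x})\,\varphi(x)\,\frac{dx}{x^{3/2}}.
\]
If $\varphi(x)=e^{-sx}$ with $s\in\{0,1,2,\dots\}$, then $I_k(\varphi)\to a(\sqrt{s+1}-\sqrt s)$. This limit equals $I(\varphi)$, because $\int_0^\infty(1-e^{-sx})x^{-3/2}dx=2\sqrt{\pi s}$. By the Weierstrass theorem, polynomials in $e^{-x}$ are dense in $C[0,\infty]$. Moreover $|I_k(\varphi)|\le I_k(1)\|\varphi\|_\infty$, and $I_k(1)$ is bounded. Hence $I_k(\varphi)\to I(\varphi)$ for every $\varphi\in C[0,\infty]$.

Let $G(x)=Ax^{-p}e^{-1/(2x)}/(1-e^{-x})$, extended continuously by $G(0)=G(\infty)=0$. We claim that, with $x=n/k^2$,
\begin{equation}\label{eq:unif}
 \sup_n\Bigl|\frac{k^{d-1}w_{n,k}}{1-e^{-x}}-G(x)\Bigr|\longrightarrow0.
\end{equation}
Both terms lie between $0$ and $CH(x)$, by \eqref{eq:H} and $G\le AH$. Since $H$ tends to $0$ at both ends, it suffices to treat $x$ in a fixed compact subset of $(0,\infty)$. There $n\ge k$ for large $k$, so \eqref{eq:prod} applies. Its denominators are $xk^2+O(k)$, and its numerators are each $O(k)$ and add up to $k^2/2+O(k)$. So $\sum_j\epsilon_j=1/(2x)+O(1/k)$ and $\sum_j\epsilon_j^2=O(1/k)$, and the product is $e^{-1/(2x)}+o(1)$ uniformly. Together with \eqref{eq:mu}, this proves \eqref{eq:unif}.

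By \eqref{eq:sum}, \eqref{eq:unif} and the boundedness of $I_k(1)$, we have $k^d\lambda_k[f]=I_k(G)+o(1)$. This tends to
\[
 I(G)=\frac{aA}{2\sqrt\pi}\int_0^\infty x^{-1-d/2}e^{-1/(2x)}\,dx
 =\frac{aA}{2\sqrt\pi}\,2^{d/2}\,\Gamma(d/2)=\frac{2^{d-3/2}\,\Gamma(d/2)^2}{\pi}\,a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We compute $a_\pm$ for $\rr$. The functions $u_\ell$ and $\kappa_1(u_\ell)$ are continuously differentiable on $[-1,1]$, so they change by $O(t)$ when $u$ moves from $\pm1$ to $\pm e^{-t}$. Only the quantities $\kappa_0(u_\ell)$ can contribute at order $\sqrt t$. Put $\delta=\sqrt{2t}/\pi$, and recall that $\arccos(1-s)\sim\sqrt{2s}$ as $s\downarrow0$.

At $u=1$ we have $u_\ell'(1)=1$ by \eqref{eq:u}, so each $\kappa_0(u_\ell)$ decreases by $\delta+o(\delta)$. The $\ell$th bracket of \eqref{eq:r} therefore decreases from $2+\tau_\ell$ by $(1+\tau_\ell)\delta+o(\delta)$. Each of the $L-1-\ell$ factors that follow it decreases from $1$ by $\beta\delta+o(\delta)$. Summing over $\ell$ gives $a_+=M/(\sqrt2\pi L)$.

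At $u=-1$ and for $\ell\ge1$, we have $u_\ell(-1)\ge u_1(-1)=\beta-1>-1$. Also $u_\ell(-1)<1$, because $u_\ell$ is strictly increasing. Since $\kappa_0$ is smooth on $(-1,1)$, these $\kappa_0(u_\ell)$ change by $O(t)$. The remaining quantity $\kappa_0(u_0)$ increases from $0$ by $\delta+o(\delta)$. It occurs once in \eqref{eq:r}, with a coefficient that tends to $(\tau^2-1)Q/(2L)$. Hence $a_-=(1-\tau^2)Q/(\sqrt2\pi L)$, and Lemma~\ref{lem:taub} gives the theorem.
\end{proof}

\section{FC-NTK and the Laplace kernel}\label{app:rkhs}

\begin{proof}[Proof of Corollary~\ref{cor:rkhs}]
FC-NTK is a polynomial with nonnegative coefficients in the functions $\Sigma^{(\ell)}$ and $\kappa_0(\Sigma^{(\ell)})$, and $u\le\Sigma^{(\ell)}\le1$. So it belongs to $\PP$, and the proof of Lemma~\ref{lem:r}(a) applies to it. Its recursion gives
\[
 \kk^{(L)}\succeq2^{2-L}\,u\,\kappa_0(u)\,\kappa_0(\kappa_1(u)),\qquad \kappa_0(\kappa_1(u))\succeq\frac12+\frac{u}{2\pi}.
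\]
Thus it satisfies \eqref{eq:lower}, and with it Lemma~\ref{lem:r}(b).

On $\Sp$ the Laplace kernel is $e^{-\gamma\sqrt{1-u}}$ with $\gamma=\sqrt2\sigma$, so (a) is immediate. It equals $e^{-\gamma}e^{\gamma h(u)}$, where
\[
 h(u)=1-\sqrt{1-u}=\sum_{n\ge1}\binom{2n}{n}\frac{u^n}{4^n(2n-1)}.
\]
So it belongs to $\PP$ and is $\succeq\gamma e^{-\gamma}h$, which gives (b).

By the proof of Theorem~\ref{thm:main}, the eigenvalues of all three kernels lie between $c(1+k)^{-d}$ and $C(1+k)^{-d}$ for all $k\ge0$. By Mercer's theorem, each RKHS consists of the functions $\sum a_{kj}Y_{kj}$ with finite squared norm $\sum a_{kj}^2/\lambda_k$. The corollary follows.
\end{proof}

\end{document}
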